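# Iteration bounds for numerical null controllability and a Weyl law for truncated Carleman weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Fursikov–Imanuvilov null control problem for a linear parabolic equation in dimension $d$, with the state weight truncated at height $R$. We ask how many Uzawa iterations are needed as $R\to\infty$, in exact arithmetic and without discretization. With the $L^2$ scalar product and a fixed augmentation parameter, the worst initial guess requires at least $cR$ iterations. After a diagonal rescaling, the conjugate gradient method reaches relative accuracy $\varepsilon$ in $O((\log R)^{d+1}+\log(1/\varepsilon))$ iterations.

The main result is a Weyl law for the weighted control-to-state operator. Under regularity assumptions on the data and a global Carleman inequality, the number of its singular values above a fixed level has exact order $(\log R)^d$, and we compute the leading constant for all but countably many levels. As the level grows, this constant tends to the integrated failure of pseudo-convexity of the weight in the control region. Under these assumptions, the exponent $d+1$ improves to $d$.

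For the Stokes system, an iteration bound with exponent $d$ holds for weights independent of $x$. For the usual $x$-dependent weights, the number of large singular values is at least a power of $R$.

## 1 Introduction

Fix a bounded domain $\Omega\subset\mathbb R^d$, a non-empty open set $\omega\subset\Omega$ and a time $T>0$. We write $Q=\Omega\times(0,T)$, $Q_\omega=\omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Given $a,b\in L^\infty(Q)$ with $a\ge a_0>0$, put
$$Ly=\partial_ty-\operatorname{div}(a\nabla y)+by,\qquad L^*p=-\partial_tp-\operatorname{div}(a\nabla p)+bp .$$
For $y_0\in L^2(\Omega)$, the state equation is
$$Ly=v\mathbb 1_\omega\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0 .\tag{1.1}$$

Let $\beta$ be a Lipschitz function on $\overline\Omega$ with $\beta_0:=\min\beta>0$, and set
$$\rho=e^{\beta(x)/(T-t)},\qquad \rho_0=(T-t)^{3/2}\rho,\qquad \rho_R=\min(R,\rho).$$
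The usual choice is $\beta=K_1(e^{K_2}-e^{\eta^0})$, where $\eta^0$ vanishes on $\partial\Omega$ and has its critical points in $\omega$. We study the extremal problem
$$\text{Minimize }\ J_R(y,v)=\frac12\iint_Q\rho_R^2|y|^2+\frac12\iint_{Q_\omega}\rho_0^2|v|^2\quad\text{subject to (1.1)}.\tag{1.2}$$

Fernández-Cara, Morales and Souza [8] proved that, for regular data, its solution $(y_R,v_R)$ converges as $R\to\infty$ to the null controlled pair of Fursikov and Imanuvilov [11]. They compute it with three algorithms of Uzawa type, called ALG 1–3, which only require forward and backward parabolic solves. Since $R$ has to be large, a natural question is: *how does the number of iterations depend on $R$, and which feature of the weight determines it?*

Throughout, $\|\cdot\|$ and $(\cdot,\cdot)$ are the $L^2$ norm and scalar product on the set where the functions are defined. We put
$$\ell:=\log R,\qquad \rho_*:=\inf_Q\rho ,$$
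and assume that $R>\rho_*$ and $\ell\ge\max(1,1/T)$. The positive constants $C$ and $c$ never depend on $R$.

### 1.1 Literature

Dual conjugate gradient methods for the control of the heat equation go back to [5]; see [4] for a survey. The weighted problem of [11] was approximated directly in [9], and by duality in [10] and [8]. The analysis in [8] rests on a coercivity constant of order $R^{-2}$, from which the standard conjugate gradient estimate gives $O(R\log(1/\varepsilon))$ iterations. Superlinear convergence of ALG 2 is suggested there, but not proved.

Conjugate gradients do converge superlinearly for compact perturbations of the identity [19, 12], and each large outlying eigenvalue costs at most one iteration [1]. To use these facts when $R\to\infty$, one must count the outliers. Eigenvalue bounds for the unweighted, infinite-time Gramian of the heat equation are given in [16]. We know of no such count for Carleman weights, and of no iteration bound for (1.2) that is polylogarithmic in $R$.

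Our count belongs to a family of results in which eigenvalues are distributed according to Landau levels. These include operators with double characteristics [18], holomorphic Morse inequalities [7] and magnetic bottles [6]. The closest recent work is [13], which counts exponentially small singular values of $\bar\partial$ in weighted spaces on a Riemann surface. The idea of bounding a spectral density, rescaling to a model operator and applying Fatou's lemma is taken from the local Morse inequalities of [3]. Counting by coherent states goes back to [2]. These results do not apply directly here. Our operator is parabolic with rough coefficients, the control is localized, the bracket may vanish on an arbitrary set, and the large parameter enters only through the truncation.

### 1.2 Plan of the paper

We multiply the gradient of the dual functional by $\rho_R^2$. This is the obvious diagonal preconditioner, and no novelty is claimed for it. The contribution is the analysis of its effect.

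In Section 2 we show that, for a fixed augmentation parameter, ALG 1–3 need at least $cR$ iterations from the worst initial guess. We then prove a polylogarithmic bound for the weighted algorithm. Section 3 contains the Weyl law, under the additional assumptions (H1) and (H2) stated there. The Stokes system is treated in Section 4, and Section 5 discusses the scope of the results.

## 2 The dual problem and some iterative algorithms

Let $Mv$ be the solution to (1.1) with $y_0=0$, and let $\bar y$ be the solution with $v=0$. The operator $M:L^2(Q_\omega)\to L^2(Q)$ is compact. Its adjoint is given by $M^*q=p|_{Q_\omega}$, where
$$L^*p=q\ \text{ in }Q,\qquad p=0\ \text{ on }\Sigma,\qquad p(\cdot,T)=0.\tag{2.1}$$
The dual of (1.2) consists in minimizing $\frac12(H_Rq,q)+(\bar y,q)$ over $L^2(Q)$, with
$$H_R:=\rho_R^{-2}+M\rho_0^{-2}M^* .$$

To each $q$ we associate $y=-\rho_R^{-2}q$ and $v=\rho_0^{-2}M^*q$. The minimizer $q_R=-H_R^{-1}\bar y$ gives $(y_R,v_R)$; see [8, Theorem 3.1]. We measure errors by
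$$e(q)^2:=(H_R(q-q_R),q-q_R)=\|\rho_R(y-y_R)\|^2+\|\rho_0(v-v_R)\|^2 .$$

### 2.1 Uzawa's algorithms in the $L^2$ scalar product

For $K\ge0$, the augmented Lagrangian is $J_R(y,v)-(q,g)+\frac K2\|g\|^2$, where $g=Mv+\bar y-y$. At its minimizer in $(y,v)$, the residual $g$ is the gradient of the dual functional and satisfies $g=H_R(q-Kg)+\bar y$. Hence
$$g=H_{R,K}(q-q_R),\qquad H_{R,K}:=H_R(I+KH_R)^{-1}.$$
ALG 1 and ALG 2 (with $K=0$) and ALG 3 (with $K>0$) move along linear combinations of such gradients. Their iterates therefore satisfy
$$q^k-q_R=\pi_k(H_{R,K})(q^0-q_R)\quad\text{for a polynomial $\pi_k$ with }\deg\pi_k\le k,\ \ \pi_k(0)=1.\tag{2.2}$$

**Proposition 2.1.** *Set $\kappa=(R^2+K)/(\rho_*^2+K)$ and $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

*(a) For each $k\ge1$ there is $q^0\ne q_R$ such that (2.2) implies $e(q^k)\ge 2^{-1/2}\gamma^ke(q^0)$.*

*(b) There is $q^0\neq q_R$ such that (2.2) implies $e(q^k)\ge(2k)^{-1}\gamma^ke(q^0)$ for all $k\ge1$.*

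*Proof.* Since $M$ is compact, the essential spectrum of $H_R$ is $[R^{-2},\rho_*^{-2}]$. Thus the spectrum of $H_{R,K}$ contains
$$\Gamma=[(R^2+K)^{-1},(\rho_*^2+K)^{-1}].$$
This operator is self-adjoint for the scalar product $(H_R\cdot,\cdot)$. Choose a vector $q_\star$ of maximal spectral type, so that the support of its spectral measure $\varsigma$ contains $\Gamma$. If $q^0-q_R=f(H_{R,K})q_\star$ with $f\in L^2(\varsigma)$, then $e(q^k)^2=\int\pi_k^2f^2\,d\varsigma$.

Let $\lambda_0<\dots<\lambda_k$ be the extremal points of the Chebyshev polynomial $T_k$ of the interval $\Gamma$, and let $l_j$ be the associated Lagrange basis. The signs of the $l_j(0)$ alternate, so
$$\Theta:=\sum_j|l_j(0)|=|T_k(0)|=\tfrac12(\gamma^k+\gamma^{-k})\le\gamma^{-k}.$$
We have $1=\sum_jl_j(0)\pi_k(\lambda_j)$. By the Cauchy–Schwarz inequality, the probability measure $\varsigma_k=\Theta^{-1}\sum_j|l_j(0)|\delta_{\lambda_j}$ satisfies $\int\pi_k^2\,d\varsigma_k\ge\gamma^{2k}$.

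This quadratic form is positive definite on polynomials of degree at most $k$. Moreover, $\varsigma_k$ is a weak limit of probability measures $f^2\varsigma$. Hence one of them, $f_k^2\varsigma$, satisfies $\int\pi_k^2f_k^2\,d\varsigma\ge\gamma^{2k}/2$ for every admissible $\pi_k$. This proves (a). For (b), take $f^2=\sum_kk^{-2}f_k^2$, whose integral is less than $2$. ∎

Thus, for fixed $K$, halving the error takes at least $cR$ iterations in the worst case. Also, ALG 2 is not superlinear in general.

### 2.2 A weighted conjugate gradient algorithm

The obstruction above is the essential spectrum of $H_R$. The substitution $q=\rho_R\tilde q$ reduces it to one point, because
$$\rho_RH_R\rho_R=I+G_RG_R^*,\qquad G_R:=\rho_RM\rho_0^{-1}:L^2(Q_\omega)\to L^2(Q),$$
and $G_R$ is compact. In the original variable, the conjugate gradient method for $I+G_RG_R^*$ reads as follows.

**Algorithm W.** Given $q^0$, set $g^0=H_Rq^0+\bar y$ and $d^0=\rho_R^2g^0$. While $g^k\ne0$, compute
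$$\alpha_k=\frac{\|\rho_Rg^k\|^2}{(H_Rd^k,d^k)},\qquad q^{k+1}=q^k-\alpha_kd^k,\qquad g^{k+1}=g^k-\alpha_kH_Rd^k,$$
$$d^{k+1}=\rho_R^2g^{k+1}+\frac{\|\rho_Rg^{k+1}\|^2}{\|\rho_Rg^k\|^2}\,d^k .$$

Each step requires one forward and one backward solve. For $0<\varepsilon<1$, let $k_R(\varepsilon)$ be the least $k$ such that $e(q^k)\le\varepsilon e(q^0)$ for all $y_0$ and $q^0$. Our main object is
$$N_R(\mu):=\text{the number of singular values of $G_R$ greater than }\mu,$$
counted with multiplicity. The following lemma is the classical outlier argument [1].

**Lemma 2.2.** *For all $\mu>0$ and $j\ge0$, Algorithm W satisfies*
$$e\big(q^{N_R(\mu)+j}\big)\le2\left(\frac{\mu}{1+\sqrt{1+\mu^2}}\right)^{2j}e(q^0).$$

*Proof.* For every polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$, the ratio $e(q^k)/e(q^0)$ is at most the maximum of $|\pi|$ on the spectrum of $I+G_RG_R^*$. Take the normalized Chebyshev polynomial of degree $j$ of $[1,1+\mu^2]$. Multiply it by $1-\lambda/\lambda_i$ for each eigenvalue $\lambda_i>1+\mu^2$. The product vanishes at these eigenvalues, and the additional factors lie in $[0,1]$ on $[1,1+\mu^2]$. ∎

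### 2.3 A first estimate of the number of iterations

The next result needs neither a Carleman inequality nor regularity of $\partial\Omega$. In particular, it covers the weights used for the heat equation on the square and the cube in [8].

**Theorem 2.3.** *For $0<\mu\le1$ one has $N_R(\mu)\le C\mu^{-d-2}\ell^{d+1}$, with $C$ independent of $\mu$. Consequently, Algorithm W converges superlinearly and*
$$k_R(\varepsilon)\le C(\log R)^{d+1}+\log(1/\varepsilon).$$

*Proof.* Put $m(t)=\min\{(T-t)^{-1},\ell\}$ and $\phi=\log(\rho_R/m)$. Then
$$m\ge1/T,\qquad 0\le m'\le m^2,\qquad \int_0^Tm^2\,dt\le2\ell .$$
Where $\rho<R$ we have $(T-t)^{-1}\le Cm$. Hence $|\nabla\phi|\le Cm$ and $|\partial_t\phi|\le Cm^2$ in $Q$. Also $\rho_R/\rho_0\le Cm^{3/2}$. This is clear if $(T-t)^{-1}\le2\ell/\beta_0$, and otherwise it follows from $R\le\rho^{1/2}$.

Given $u\in L^2(Q_\omega)$, let $z=e^\phi M\rho_0^{-1}u$, so that $G_Ru=mz$. Then $z(\cdot,0)=0$ and, for $\psi\in H_0^1(\Omega)$,
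$$\langle\partial_tz,\psi\rangle+\int_\Omega a(\nabla z-z\nabla\phi)\cdot(\nabla\psi+\psi\nabla\phi)+\int_\Omega(b-\partial_t\phi)z\psi=\int_\omega f\psi,\tag{2.3}$$
where $|f|=e^\phi\rho_0^{-1}|u|\le Cm|u|$. Taking $\psi=z$ gives
$$\|\nabla z\|\le C(\|mz\|+\|u\|).\tag{2.4}$$

Let $A\ge1$. Split $(0,T)$ into at most $2A\ell+1$ intervals $(t_i,t_{i+1})$, on each of which $\int m^2\le1/A$. Put $m_i=m(t_i)$. Then $t_{i+1}-t_i\le(Am_i^2)^{-1}$, and $m_i\le m\le(1+T)m_i$ on the $i$-th interval.

Let $\Pi_i$ be the spectral projector of the Dirichlet Laplacian for $[0,Am_i^2]$. Comparison with a cube shows that its rank is at most $C(A\ell^2)^{d/2}$. Impose $\Pi_iz(\cdot,t_i)=0$ for all $i$. These are at most $CA^{1+d/2}\ell^{d+1}$ linear conditions on $u$.

With norms taken on $\Omega\times(t_i,t_{i+1})$, we have $m_i\|(I-\Pi_i)z\|\le A^{-1/2}\|\nabla z\|$. Using (2.3) with $\psi$ in the range of $\Pi_i$, we also get
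$$m_i\|\Pi_iz\|\le(Am_i)^{-1}\|\partial_t\Pi_iz\|\le CA^{-1/2}(\|\nabla z\|+\|mz\|+\|u\|).$$
Sum the squares over $i$ and use (2.4). This gives
$$\|mz\|\le C_1A^{-1/2}(\|mz\|+\|u\|)$$
on $Q$, with $C_1\geq1$ independent of $A$. For $A=(2C_1/\mu)^2$ we obtain $\|G_Ru\|\le\mu\|u\|$, and the min–max principle bounds $N_R(\mu)$. The other assertions follow from Lemma 2.2, with $\mu\to0$ and with $\mu=1$. ∎

## 3 A Weyl law for the truncated problem

In this section we assume the following.

**(H1)** $\partial\Omega$ is of class $C^2$, $a\in W^{1,\infty}(Q)$ and $\beta\in C^2(\overline\Omega)$. Moreover, $\overline\omega\subset\Omega$, $\partial\omega$ has measure zero, and $\beta$ attains its minimum at a point of $\overline\omega$.

**(H2)** The solutions to (2.1) with $q\in L^2(Q)$ satisfy the Carleman inequality
$$\iint_Q\rho_0^{-2}|p|^2\le C\left(\iint_Q\rho^{-2}|L^*p|^2+\iint_{Q_\omega}\rho_0^{-2}|p|^2\right).$$

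The Fursikov–Imanuvilov weights have these properties. Indeed, let $\psi\in C^2(\overline\Omega)$ be positive in $\Omega$, vanish on $\partial\Omega$ and have no critical point in $\overline\Omega\setminus\omega$. For $\Omega$ and $a$ as in (H1), inequality (H2) holds with $\beta=K_1(e^{2\lambda\max\psi}-e^{\lambda\psi})$ if $\lambda$, and then $K_1$, are large enough [11, 15]. See [9] for the passage to weights that are bounded near $t=0$.

Write $\bar a=a(\cdot,T)$. For $\eta\in\mathbb R^d$, set
$$h_1(x,\eta)=\bar a\,(|\eta|^2-|\nabla\beta|^2)-\beta,\qquad h_2(x,\eta)=2\bar a\,\nabla\beta\cdot\eta .$$
Thus $h_1=0$ exactly when $|\eta|=r(x):=(|\nabla\beta|^2+\beta/\bar a)^{1/2}$. For almost every $x$ and every $\theta\in\mathbb S^{d-1}$, define
$$B(x,\theta):=\partial_\eta h_1\cdot\partial_xh_2-\partial_xh_1\cdot\partial_\eta h_2+2\bar a|\eta|^2\quad\text{at }\eta=r(x)\theta .\tag{3.1}$$
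When $a$ is constant, this is
$$B=2\beta+4a|\nabla\beta|^2+4a^2\big(r^2\beta''(\theta,\theta)+\beta''(\nabla\beta,\nabla\beta)\big).$$
It is the normalized Poisson bracket of the real and imaginary parts of the conjugated operator on its characteristic set. With our signs, Hörmander's pseudo-convexity condition [14, Chapter 28] reads $B<0$.

For $\nu>0$, put $n(0,\nu)=\nu/2$ and
$$n(B,\nu)=|B|\cdot\#\{j=0,1,2,\dots:\ (2j+1)|B|-B<\nu\}\qquad(B\ne0).$$
Finally, let $w=r^{d-2}/\big(2d(2\pi)^d\,\bar a\,\beta^d\big)$ and $B_+=\max(B,0)$, and define
$$\mathcal N(\mu):=\int_\omega\int_{\mathbb S^{d-1}}n(B,\mu^{-2})\,w\,d\theta\,dx,\qquad \mathcal D:=\int_\omega\int_{\mathbb S^{d-1}}B_+\,w\,d\theta\,dx .$$
Here $d\theta$ is surface measure, or counting measure if $d=1$.

**Theorem 3.1.** *Assume (H1) and (H2). For every $\mu>0$,*
$$\mathcal N(\mu)\le\liminf_{R\to\infty}\frac{N_R(\mu)}{(\log R)^d}\le\limsup_{R\to\infty}\frac{N_R(\mu)}{(\log R)^d}\le\lim_{\mu'\uparrow\mu}\mathcal N(\mu').\tag{3.2}$$
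*In particular, $N_R(\mu)\sim\mathcal N(\mu)(\log R)^d$ for all but countably many $\mu$. Moreover, with $C$ independent of $\mu$,*
$$0<\mathcal D\le\mathcal N(\mu)\le\mathcal D+C\mu^{-2}.\tag{3.3}$$

Applying Lemma 2.2 with a large fixed $\mu$, we obtain:

**Corollary 3.2.** *Assume (H1) and (H2), and let $\delta>0$. For all large $R$ and all $\varepsilon\in(0,1)$,*
$$k_R(\varepsilon)\le(\mathcal D+\delta)(\log R)^d+C_\delta\log(2/\varepsilon).$$

**Remark 3.3.** By min–max, $N_R(\mu)$ is the least number of linear conditions on a solution to (2.1) that ensure
$$\|\rho_0^{-1}p\|_{L^2(Q_\omega)}\le\mu\|\rho_R^{-1}L^*p\| .$$
So Theorem 3.1 tells how many scalar measurements can replace the observation term in the truncated Carleman inequality. The same number of directions must be deflated from $I+G_RG_R^*$ to bring its condition number down to $1+\mu^2$. ∎

We now prove Theorem 3.1. We fix $\mu$, allow constants to depend on it, and use complex scalars.

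### 3.1 Estimates of the singular vectors

Let $s=(T-t)^{-1/2}$, $s_*=T^{-1/2}$ and $\mathcal Q=\Omega\times(s_*,\infty)$. We identify $L^2(Q)$ with $L^2(\mathcal Q)$ through the unitary map $f\mapsto\sqrt2\,s^{-3/2}f(x,T-s^{-2})$, and likewise over $\omega$. Since $\partial_t=\frac12s^3\partial_s$, the operator $\rho^{-1}L^*\rho_0$ becomes
$$\mathcal A=-\tfrac12\partial_s-s\beta-s^{-3}(\nabla+s^2\nabla\beta)\cdot a(\nabla+s^2\nabla\beta)+s^{-3}b+\tfrac3{4s}.\tag{3.4}$$
Its formal adjoint $\mathcal A^*$ corresponds to $\rho_0L\rho^{-1}$.

Put $h=h_1-ih_2$ and $D=-i\partial$. Since $a-\bar a=O(s^{-2})$, we have, with coefficients written on the left,
$$\mathcal A=-\tfrac i2D_s+s\,h(x,s^{-2}D_x)+O(s^{-5})\Delta+O(s^{-3})\cdot\nabla+O(s^{-1}).\tag{3.5}$$
The same formula holds for $\mathcal A^*$, with $+\frac i2D_s$ and $\bar h$.

Let $E_R$ be the spectral projector of $G_R^*G_R$ for $(\mu^2,\infty)$. Its rank is $N:=N_R(\mu)$.

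**Lemma 3.4.** *Each $u\in\operatorname{ran}E_R$ has an extension $U$ to $\mathcal Q$, linear in $u$, such that*
$$\|U\|+\|\mathcal AU\|+\|s^{-2}\nabla U\|+\|s^{-4}\Delta U\|\le C\|u\|,\tag{3.6}$$
$$\|U\|_{L^2(\{s^2\beta\ge(1+\delta)\ell\})}\le C_\delta R^{-\delta/2}\|u\|\qquad\forall\delta>0.\tag{3.7}$$

*Proof.* We have $u=G_R^*f$, where $f=G_R(G_R^*G_R)^{-1}u$ and $\|f\|\le\|u\|/\mu$. Let $p$ solve (2.1) with $q=\rho_Rf$, and let $U$ correspond to $\rho_0^{-1}p$. Then $U$ extends $u$, and $\|\mathcal AU\|=\|\rho^{-1}\rho_Rf\|\le\|u\|/\mu$. By (H2), $\|U\|\le C\|u\|$.

The energy estimate gives $\|p\|\le CR\|u\|$. Where $\rho\ge R^{1+\delta}$ we have $R\rho_0^{-1}\le C_\delta R^{-\delta/2}$. This proves (3.7).

By parabolic regularity, $p\in L^2(0,T;H^2\cap H^1_0)\cap H^1(0,T;L^2)$. So $U$ has the corresponding regularity, with Gaussian decay in $s$. By (3.4),
$$-\tfrac12\partial_sU-s^{-3}\operatorname{div}(a\nabla U)=g,\qquad \|s^{-1}g\|\le C(\|u\|+\|s^{-2}\nabla U\|).$$
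Multiply first by $s^{-1}\overline U$ and then by $-s^{-5}\operatorname{div}(a\nabla\overline U)$, and integrate the real parts. The boundary terms at $s_*$ are non-negative, and we get
$$\|s^{-2}\nabla U\|^2\le C\|U\|(\|U\|+\|s^{-1}g\|),\qquad \|s^{-4}\operatorname{div}(a\nabla U)\|\le C(\|s^{-1}g\|+\|s^{-2}\nabla U\|).$$
These inequalities complete the proof of (3.6). ∎

### 3.2 Localization in phase space

For $z=(x_0,s_0,\xi,\sigma)$ and $\varphi\in L^2(\mathbb R^{d+1})$, set
$$(W_z\varphi)(x,s)=s_0^{d/2}\varphi\big(s_0(x-x_0),s-s_0\big)e^{i(\xi\cdot x+\sigma s)},\qquad \zeta(z)=s_0h(x_0,s_0^{-2}\xi)-\tfrac i2\sigma .$$
We use the measure $dz=(2\pi)^{-d-1}dx_0\,ds_0\,d\xi\,d\sigma$. Fix a smooth $\chi\ge0$, compactly supported in the open unit ball, with $\|\chi\|=1$. The window $\chi_{x_0,s_0}:=|W_z\chi|$ satisfies
$$\iint\chi_{x_0,s_0}(x,s)^2\,dx_0\,ds_0=1\qquad(s>1).\tag{3.8}$$

Fix $s_1>s_*+2$ with $2/s_1<\operatorname{dist}(\omega,\partial\Omega)$, and put $s_R=1+(2\ell/\beta_0)^{1/2}$. Let
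$$Z^+=\{z:\ s_1<s_0<s_R,\ \operatorname{dist}(x_0,\omega)<1/s_0\},$$
$$Z^-=\{z:\ s_1<s_0<s_R,\ \operatorname{dist}(x_0,\mathbb R^d\setminus\omega)>1/s_0\}.$$
The corresponding windows are supported in $\mathcal Q$.

Let $u_1,\dots,u_N$ be an orthonormal basis of $\operatorname{ran}E_R$, with extensions $U_j$. By (3.6),
$$\Psi_R(z):=\sum_j|(U_j,W_z\chi)|^2=\sup_{u\in\operatorname{ran}E_R,\ \|u\|\le1}|(U,W_z\chi)|^2\le C.\tag{3.9}$$

**Lemma 3.5.** *For $\Lambda\ge1$, let $I_R^\pm$ be the integral of $\Psi_R$ over $Z^\pm\cap\{|\zeta|<\Lambda\}$. If $R$ is large enough, depending on $\Lambda$, then*
$$I_R^-\le N\le I_R^++C\Lambda^{-2}N+C_\Lambda ,$$
*where $C$ is independent of $\Lambda$.*

*Proof.* Plancherel's formula and (3.8) give
$$\int_{Z^-}\Psi_R\,dz\le N\le\int_{Z^+}\Psi_R\,dz+\sum_j\|U_j\|^2_{L^2(\{s<s_1+1\})}+\sum_j\|U_j\|^2_{L^2(\{s>s_R-1\})}.$$
By (3.7), the last sum is at most $CN/R$.

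By (3.4) and (3.6), the $U_j$ are bounded in $H^1(\Omega\times(s_*,s_1+1))$. Rellich's theorem provides a finite-rank orthogonal projector $\Pi$ in $L^2$ of this set, independent of $R$, with $\|(I-\Pi)U_j\|\le\Lambda^{-1}$. As in (3.9), $\sum_j\|\Pi U_j\|^2\le C\operatorname{rank}\Pi$. So the first sum is at most $\Lambda^{-2}N+C_\Lambda$.

To discard the set $|\zeta|\ge\Lambda$, it suffices to prove that
$$\int_{Z^+}|\zeta(z)|^2|(U,W_z\chi)|^2\,dz\le C\|u\|^2.\tag{3.10}$$
For fixed $(x_0,s_0)$, $\zeta$ is the symbol of the constant coefficient operator $\mathcal A_{x_0,s_0}=-\frac i2D_s+s_0h(x_0,s_0^{-2}D_x)$. The left side of (3.10) is therefore
$$\iint\|\mathcal A_{x_0,s_0}(\chi_{x_0,s_0}U)\|^2\,dx_0\,ds_0 .$$

On the support of the window, $\bar a$, $\beta$, $\nabla\beta$ and $s/s_0$ vary by $O(1/s_0)$. Each $x$-derivative of the window costs a factor $O(s_0)$, and its $s$-derivative costs $O(1)$. Hence (3.5) yields
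$$|\mathcal A_{x_0,s_0}(\chi_{x_0,s_0}U)|\le Cs_0^{d/2}\,\mathbb 1_{\{|x-x_0|<1/s_0,\ |s-s_0|<1\}}\big(|\mathcal AU|+|U|+s^{-2}|\nabla U|+s^{-4}|\Delta U|\big).$$
Square this, integrate first in $(x_0,s_0)$ and use (3.6). This gives (3.10). ∎

### 3.3 The limit operator

Fix a point $x_0\in\omega$ at which $\bar a$ is differentiable. Fix also $\tau>0$, $\theta\in\mathbb S^{d-1}$ and $\zeta=\zeta_1-i\zeta_2\in\mathbb C$. For large $R$, define $z_R=(x_0,s_0,\xi,\sigma)$ by
$$s_0=\tau\sqrt\ell,\qquad \xi=s_0^2\eta_R,\qquad \eta_R=\Big(r(x_0)^2+\frac{\zeta_1}{s_0\bar a(x_0)}\Big)^{1/2}\theta,\qquad \sigma=2\zeta_2-2s_0h_2(x_0,\eta_R).\tag{3.11}$$
Then $\zeta(z_R)=\zeta$ and $\eta_R\to\eta:=r(x_0)\theta$.

In the variables $(X,S)\in\mathbb R^{d+1}$, with coefficients evaluated at $(x_0,\eta)$, set
$$A_1=\partial_xh_1\cdot X+\partial_\eta h_1\cdot D_X-4\bar a|\eta|^2S,\qquad A_2=\partial_xh_2\cdot X+\partial_\eta h_2\cdot D_X-h_2S+\tfrac12D_S .$$
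By (3.1), $[A_1,A_2]=-iB$ with $B=B(x_0,\theta)$. We define
$$\mathcal A_0=(A_1+\zeta_1)-i(A_2+\zeta_2),\qquad P_\zeta=\mathcal A_0^*\mathcal A_0=(A_1+\zeta_1)^2+(A_2+\zeta_2)^2-B .$$

**Lemma 3.6.** *The operator $P_\zeta$ is essentially self-adjoint on $C_c^\infty(\mathbb R^{d+1})$. For every $\nu>0$,*
$$\int_{\mathbb R^2}\|\mathbb 1_{[0,\nu)}(P_\zeta)\chi\|^2\,d\zeta_1\,d\zeta_2=2\pi\,n(B,\nu).$$

*Proof.* The symbols of $A_1$ and $A_2$ are real linear forms. They are independent, because $A_1\ne0$ and only $A_2$ contains $D_S$. Linear symplectic changes of variables are implemented by unitary maps that preserve the Schwartz class [14, Theorem 18.5.9]. In suitable coordinates $Y\in\mathbb R^{d+1}$, we may therefore assume that
$$(A_1,A_2)=(Y_1,Y_2)\ \text{ if }B=0,\qquad (A_1,A_2)=|B|^{1/2}\big(D_{Y_1},(\operatorname{sgn}B)Y_1\big)\ \text{ if }B\ne0 .$$
In both cases $P_\zeta$ is essentially self-adjoint on the Schwartz class, in which $C_c^\infty$ is dense.

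If $B=0$, Fubini's theorem shows that the integral equals $\pi\nu$.

If $B\ne0$, then $P_\zeta$ is a shifted harmonic oscillator in $Y_1$, with eigenvalues $(2j+1)|B|-B$. The $j$-th eigenprojector acts in $Y_1$. It projects onto the $j$-th Hermite function, translated by $\mp|B|^{-1/2}\zeta_2$ and modulated with frequency $-|B|^{-1/2}\zeta_1$. By Plancherel's formula in $\zeta_1$ and Fubini's theorem in $\zeta_2$, each eigenvalue below $\nu$ contributes $2\pi|B|\,\|\chi\|^2$. ∎

**Lemma 3.7.** *Let $\nu=\mu^{-2}$. If $\tau^2\beta(x_0)>1$, then $\Psi_R(z_R)\to0$. If $\tau^2\beta(x_0)<1$, then*
$$\|\mathbb 1_{[0,\nu)}(P_\zeta)\chi\|^2\le\liminf_{R\to\infty}\Psi_R(z_R)\le\limsup_{R\to\infty}\Psi_R(z_R)\le\|\mathbb 1_{[0,\nu]}(P_\zeta)\chi\|^2 .$$

*Proof.* The first assertion follows from (3.7) and (3.9).

Assume that $\tau^2\beta(x_0)<1$. Let $W$ be $W_{z_R}$ followed by restriction to $\omega\times(s_*,\infty)$; it is a contraction. Fix $\varphi\in C_c^\infty(\mathbb R^{d+1})$. For large $R$, the function $\Phi=W_{z_R}\varphi$ is compactly supported in the part of $\omega\times(s_*,\infty)$ where $\rho_R=\rho$. By uniqueness for the backward and forward equations,
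$$G_R^*\mathcal A\Phi=\rho_0^{-1}M^*L^*(\rho_0\Phi)=\Phi,\qquad G_R\mathcal A^*\Phi=\rho_RML(\rho^{-1}\Phi)=\Phi.\tag{3.12}$$

Conjugation by $W_{z_R}$ turns the first two terms of (3.5) into
$$-\tfrac i2(\sigma+D_S)+(s_0+S)\,h\Big(x_0+\frac X{s_0},\ \Big(1+\frac S{s_0}\Big)^{-2}\Big(\eta_R+\frac{D_X}{s_0}\Big)\Big).$$
The function $h$ is a polynomial in $\eta$ whose coefficients are differentiable at $x_0$. So the coefficients of this differential operator converge, uniformly on compact sets, to those of
$$\zeta-\tfrac i2D_S+\partial_xh\cdot X+\partial_\eta h\cdot D_X+(h-2\eta\cdot\partial_\eta h)S=\mathcal A_0 .$$
The remaining terms of (3.5) contribute $O(1/s_0)$. The same argument applies to $\mathcal A^*$. Therefore, in $L^2$,
$$\mathcal AW\varphi-W\mathcal A_0\varphi\to0,\qquad \mathcal A^*W\varphi-W\mathcal A_0^*\varphi\to0 .$$

Apply the first identity in (3.12) to $\varphi$ and the second to $\mathcal A_0\varphi$. We obtain
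$$W\varphi=G_R^*G_R(WP_\zeta\varphi+\epsilon_1)+G_R^*\epsilon_2,\qquad \|\epsilon_1\|+\|\epsilon_2\|\to0 .$$
Add $G_R^*G_RW\varphi$ to both sides and apply $(I+G_R^*G_R)^{-1}$. Although $\|G_R\|$ may be large, the operators
$$\mathcal T_R:=(I+G_R^*G_R)^{-1}G_R^*G_R\qquad\text{and}\qquad(I+G_R^*G_R)^{-1}G_R^*$$
are contractions. It follows that
$$\mathcal T_RWf-W(I+P_\zeta)^{-1}f\to0\tag{3.13}$$
for $f=(I+P_\zeta)\varphi$. Such $f$ are dense by Lemma 3.6, so (3.13) holds for all $f\in L^2(\mathbb R^{d+1})$.

Iterating (3.13), we find that $(\mathcal T_R^kW\chi,W\chi)\to((I+P_\zeta)^{-k}\chi,\chi)$ for every $k\geq0$. The associated spectral measures on $[0,1]$ therefore converge weakly. Finally, $\Psi_R(z_R)=\|E_RW\chi\|^2$, and $E_R$ is the spectral projector of $\mathcal T_R$ for $((1+\nu)^{-1},\infty)$. The portmanteau theorem gives the result. ∎

### 3.4 End of the proof of Theorem 3.1

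Fix $\Lambda$. By (3.9), any bounded range of $s_0$ contributes $O(1)$ to $I_R^\pm$. For $s_0$ large in terms of $\Lambda$, (3.11) is a change of variables on $\{|\zeta|<\Lambda\}$, with $r/2\le|\eta_R|\le2r$ and
$$ds_0\,d\xi\,d\sigma=\ell^d\,\tau^{2d-1}\,\frac{|\eta_R|^{d-2}}{\bar a(x_0)}\,d\tau\,d\theta\,d\zeta_1\,d\zeta_2 .$$
Consequently,
$$\frac{I_R^\pm}{\ell^d}=\frac1{(2\pi)^{d+1}}\int_{|\zeta|<\Lambda}\mathbb 1_{Z^\pm}(z_R)\,\Psi_R(z_R)\,\tau^{2d-1}\frac{|\eta_R|^{d-2}}{\bar a}\,dx_0\,d\tau\,d\theta\,d\zeta_1\,d\zeta_2+o(1),$$
where the bounded range of $s_0$ is omitted from the integral.

The integrand is uniformly bounded and supported in a fixed bounded set. For $x_0\notin\partial\omega$ and $0<\tau<(2/\beta_0)^{1/2}$, both indicators tend to $\mathbb 1_\omega(x_0)$. By Rademacher's theorem, Lemma 3.7 applies at almost every point with $x_0\in\omega$. Also,
$$\int_0^{\beta^{-1/2}}\tau^{2d-1}\,d\tau=\frac1{2d\,\beta^d}.$$
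Fatou's lemma, used in both directions, and Lemma 3.6 now give
$$\lim_{\Lambda\to\infty}\liminf_{R\to\infty}\frac{I_R^-}{\ell^d}\ge\mathcal N(\mu),\qquad \limsup_{R\to\infty}\frac{I_R^+}{\ell^d}\le\mathcal N(\mu')\quad\forall\mu'<\mu .$$
Together with Lemma 3.5, and letting $\Lambda\to\infty$, this proves (3.2). The monotone function $\mathcal N$ has at most countably many discontinuities.

The definition of $n$ gives $B_+\le n(B,\nu)\le B_+ +\nu/2$, which proves the last two inequalities in (3.3). Finally, (3.1) yields
$$B=2\beta+4\bar a^2r^2\beta''(\theta,\theta)+O(|\nabla\beta|).$$
Hence $B\ge\beta_0$ almost everywhere near a minimum point of $\beta$ in $\overline\omega$. Every neighbourhood of that point meets $\omega$ in a set of positive measure, so $\mathcal D>0$. ∎

## 4 The case of Stokes systems

Let $d\ge2$, let $\partial\Omega$ be of class $C^2$ and let $a>0$ be constant. Denote by $\mathbb P$ the Leray projector and by $\mathbf A=-a\mathbb P\Delta$ the Stokes operator, with eigenvalues $\lambda_j$. Following [8, Section 5], we replace $M$ by
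$$\mathbf M\mathbf v(t)=\int_0^te^{-(t-t')\mathbf A}\,\mathbb P(\mathbb 1_\omega\mathbf v(t'))\,dt' .$$
This operator is compact from $L^2(Q_\omega)^d$ to $L^2(Q)^d$. We define $G_R$, $N_R$ and $k_R$ as before. Proposition 2.1 and Lemma 2.2 remain valid, but the pressure changes the count. Assumptions (H1) and (H2) are not used here.

**Theorem 4.1.** *For the Stokes system, the following holds.*

*(a) If $\beta$ is constant, there is $\mu_0>0$ such that $N_R(\mu_0)\le C\ell^d$ for large $R$. Hence $k_R(\varepsilon)\le C\big((\log R)^d+\log(2/\varepsilon)\big)$ for such $R$.*

*(b) If $0<\delta<1-\inf_\omega\beta/\max_{\overline\Omega}\beta$, then for every $\mu>0$ one has $N_R(\mu)\ge R^\delta$ for large $R$.*

*Proof.* (a) Given $\mathbf f\in L^2(Q)^d$, solve $-\partial_t\mathbf p+\mathbf A\mathbf p=\rho_R\mathbb P\mathbf f$ with $\mathbf p(T)=0$. Let $\mathbf U$ correspond to $\rho_0^{-1}\mathbf p$ as in Section 3.1, so that $\|G_R^*\mathbf f\|\le\|\mathbf U\|$. Put $\hat s=(2\ell/\beta)^{1/2}$. Since $\sup_t\|\mathbf p(t)\|\le CR\|\mathbf f\|$ and $\rho\ge R^2$ for $s\ge\hat s$,
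$$\|\mathbf U(\hat s)\|+\|\mathbf U\|_{L^2(\{s>\hat s\})}\le C\|\mathbf f\|.\tag{4.1}$$

In the eigenbasis of $\mathbf A$, the components of $\mathbf U$ satisfy
$$-\tfrac12U_j'+V_jU_j=F_j,\qquad V_j=\lambda_js^{-3}-\beta s+\tfrac3{4s},\qquad \sum_j\|F_j\|^2\le\|\mathbf f\|^2 .$$
We have $V_j'\le-\beta$, and $V_j$ has a unique positive zero $\sigma_j$. Let $c_j$ be the point of $[s_*,\hat s]$ nearest to $\sigma_j$.

Impose $U_j(c_j)=0$ whenever $\sigma_j<\hat s$. For these indices, $\lambda_j\le4\ell^2/\beta$. By min–max comparison with the vector Dirichlet Laplacian, there are at most $C\ell^d$ of them. For the other indices, $c_j=\hat s$.

If $s\in[s_*,\hat s]$ and $s'$ lies between $c_j$ and $s$, then $2\int_{s'}^sV_j\le-\beta(s-s')^2$. Variation of constants from $c_j$ and Young's inequality give
$$\|U_j\|_{L^2(s_*,\hat s)}\le C(|U_j(c_j)|+\|F_j\|),$$
with $C$ independent of $j$. Summing the squares and using (4.1), we get $\|G_R^*\mathbf f\|\le\mu_0\|\mathbf f\|$ on a subspace of codimension at most $C\ell^d$. Now apply Lemma 2.2.

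(b) Choose $\inf_\omega\beta<\beta^-<\beta^+<\max\beta$ with $1-\beta^-/\beta^+>\delta$. Take a ball $O^-$ with closure in $\omega$ on which $\beta\le\beta^-$, and a ball $O^+\subset\Omega$ on which $\beta\ge\beta^+$. Fix $\mathbf f\in C_c^\infty(O^-)^d$ with $\int\mathbf f\ne0$, and write $\mathbb P\mathbf f=\mathbf f-\nabla\phi$.

We claim that $\mathbb P\mathbf f$ does not vanish identically on $O^+$. The function $\phi$ is harmonic in the connected set $\Omega\setminus\overline{O^-}$. If the claim failed, $\phi$ would be constant on this set, whence $\int\nabla\phi=0$. Also $\int\mathbb P\mathbf f=0$, because constant fields are gradients. This contradicts $\int\mathbf f\ne0$. So there is $\mathbf h\in L^2(O^+)^d$, extended by zero, with $(\mathbb P\mathbf f,\mathbf h)=1$.

The function $\vartheta(t)=(e^{-t\mathbf A}\mathbb P\mathbf f,\mathbf h)$ is a combination of the $e^{-\lambda_jt}$ with summable coefficients. Thus $\vartheta(0)=1$ and $\vartheta'\in L^1(0,\infty)$.

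Let $\mathcal I$ be the time interval $\beta^+/\ell<T-t<\beta^+/\ell+\ell^{-2}$. Then
$$\rho_R\ge cR\ \text{ on }O^+\times\mathcal I,\qquad \rho_0\le CR^{\beta^-/\beta^+}\ \text{ on }O^-\times\mathcal I .$$
For $g\in H_0^1(\mathcal I)$, take $\mathbf v=g'(t)\mathbf f(x)$. Then $(\mathbf M\mathbf v(t),\mathbf h)=g(t)+(\vartheta'*g)(t)$. For large $R$ we have $\|\vartheta'\|_{L^1(0,\ell^{-2})}\le1/2$, and therefore $\|\rho_R\mathbf M\mathbf v\|\ge cR\|g\|$.

On the span of the first $k$ sine functions of $\mathcal I$, one has $\|g'\|\le\pi k\ell^2\|g\|$. Hence, on a space of controls of dimension $k$,
$$\|\rho_R\mathbf M\mathbf v\|\ge\frac{c\,R^{1-\beta^-/\beta^+}}{k\ell^2}\,\|\rho_0\mathbf v\| .$$
For $k=\lceil R^\delta\rceil$ the factor tends to infinity, and min–max gives (b). ∎

**Remark 4.2.** A constant $\beta$ is a legitimate choice. Whenever the system is null controllable at time $T/2$, such a control, extended by zero, has finite cost for the untruncated weights. ∎

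## 5 Summary and further comments

For scalar parabolic equations, one pointwise multiplication per step reduces the worst-case number of Uzawa iterations from at least $cR$ to a power of $\log R$. Under (H1) and (H2), the number of remaining outliers has exact order $(\log R)^d$. As the level grows, its constant tends to $\mathcal D$, which measures the failure of pseudo-convexity in $\omega$ and does not depend on $b$. For the Stokes system, our estimates favour weights that depend only on time.

The lower bounds in Theorems 3.1 and 4.1 concern singular values. We have not proved matching lower bounds for $k_R(\varepsilon)$, since conjugate gradients can exploit multiple or tightly clustered eigenvalues.

Proposition 2.1 concerns the worst initial guess and the error $e$. It does not contradict the nearly constant iteration counts reported in [8]. Those were obtained from $q^0=0$, with a fixed time step and a stopping test on the relative increment of $q$.

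Finally, all statements refer to the continuous problem in exact arithmetic, and no numerical experiments are reported. Theorem 3.1 implies that $\|G_R\|\to\infty$, so an implementation may need reorthogonalization or explicit deflation. The corresponding count for a space-time discretization remains open.
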